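# A SHARP AVERAGE PRIVACY BOUND FOR PERTURBATION SUBSAMPLING WITH CONVEX OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Perturbation subsampling minimizes a randomly weighted convex objective function over a Bernoulli subsample. We bound what the exact minimizer discloses about individual records. With exponential weights and $d$ parameters, the squared Hellinger distances between its laws with and without each record sum to at most $3d$. This holds for every data set and every feasible, lower semicontinuous convex problem, with no added noise and no Lipschitz, smoothness or curvature condition. A bound of order $d$ holds for every weight law that has a finite third moment and dominates a multiple of a uniform law. Consequently, if $M$ subsamples of expected size $r$ are drawn from $n$ records and each is fitted once, the best membership test has average advantage at most of order $\min\{1,\sqrt{drM}/n+dM/n\}$. For each such law without atoms, this order is attained when $2\le d\le r$. The bounds fail for discrete weights, for nonconvex losses, and for the worst record. For independent and identically distributed data, they control the in-sample error of any square-integrable function of the fitted parameters and a record, without an entropy condition.

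**Key words and phrases:** Conditional mutual information, convex objective function, membership inference, per-instance privacy, perturbation, subsampling.

## 1. Introduction

Yao and Jin (2024) proposed to analyze a large data set by drawing Bernoulli subsamples, giving the selected records independent random weights, and minimizing the weighted convex objective function. The weights serve to estimate variances, as in Jin, Ying and Wei (2001). In the simulations of Yao and Jin (2024) they increase the mean squared error, and the choices of weight law, subsample size and number of repetitions are left open. One criterion for these choices is how strongly the output depends on single records. This dependence determines what a published estimate discloses, and whether the same data can be used again for inference.

Existing bounds on this dependence require regularity. Objective perturbation adds a random linear term, calibrated to bounds on gradients and Hessians (Chaudhuri, Monteleoni and Sarwate (2011); Kifer, Smith and Thakurta (2012)), or a random quadratic term (Cortild and Cartis (2026)). Subsampling amplifies a privacy guarantee that is already present (Balle, Barthe and Gaboardi (2018)), and private resampling methods also add noise (Pandey et al. (2026)). Gaussian sketching is private without further noise, but under a singular value condition (Blocki et al. (2012)). Bounds for individual records or for their average are known for particular mechanisms, such as noisy regression (Wang (2019)) and noisy averages (Feldman and Steinke (2018)).

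One classical result needs convexity alone. In a convex program with $d$ variables, at most $d$ constraints change the solution when deleted singly (Clarkson (1995); Gärtner and Welzl (2001); Calafiore and Campi (2005)). Information bounds for compression schemes rest on the same kind of structure (Steinke and Zakynthinou (2020); Haghifam et al. (2021)). Sums of losses do not have this structure. Every record moves the minimizer, and a single coordinate can identify the entire subsample.

In this paper, we show that continuous random weights restore the classical bound, in Hellinger distance, for arbitrary sums of convex losses. Under a mild condition on the weight law, the total effect of deleting each record in turn is $O(d)$. Thus the number of records that can hide behind $d$ released numbers, studied for sample means by Sankararaman et al. (2009) and Dwork et al. (2015), obeys one bound across all perturbed convex M-estimators. To our knowledge, no such bound was known under convexity alone, even for the weighted likelihood bootstrap of Newton and Raftery (1994). The guarantee is an average over records. It is not worst-case differential privacy, which the procedure does not have in this generality.

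Section 2 describes the procedure and the measures of disclosure. Section 3 states the upper bounds, and Section 4 examines their sharpness. Section 5 applies them to inference on reused data, and Section 6 discusses what remains open. All proofs are in the Supplementary Material at the end of the paper.

## 2. Perturbation Subsampling and Its Disclosure

### 2.1. Weighted convex objective function

Let $z_1,\ldots,z_n$ be fixed records, and write $f_i(\beta)=f(\beta,z_i)$ for $\beta\in\mathbb R^d$, where $f$ is measurable. A function $f_0$, which does not depend on the data and may be zero, represents a penalty or a constraint. For $w\in[0,\infty)^n$, put
$$F_w(\beta)=f_0(\beta)+\sum_{i:\,w_i>0}w_if_i(\beta).$$
Let $\tilde\beta(w)$ be the minimizer of $F_w$ with the smallest Euclidean norm. If there is no minimizer, we set $\tilde\beta(w)=\infty$.

### 2.2. Repeated perturbation subsampling

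Fix $q\in(0,1]$, let $r=nq$, and let $V$ be a nonnegative random variable. The scale of $V$ can be absorbed in $f$, so we do not normalize it.

> **Algorithm 1: Repeated perturbation subsampling (Yao and Jin (2024)).**
>
> For $l=1,\ldots,M$, independently:
> 1. **Subset:** draw independent $U_{l1},\ldots,U_{ln}\sim\mathrm{Bernoulli}(q)$.
> 2. **Weighting:** for $k=1,\ldots,m$, draw independent copies $V_{lk1},\ldots,V_{lkn}$ of $V$, and set $W_{lki}=U_{li}V_{lki}$.
> 3. **Estimation:** compute $\tilde\beta(W_{lk})$ for $k=1,\ldots,m$.
>
> Release the list $R$ of all $Mm$ minimizers. The subsets and weights are not released.

The point and variance estimates of Yao and Jin (2024) are functions of $R$. Every upper bound below therefore applies to them.

### 2.3. Measures of disclosure

Let $P$ be the law of $R$ given the data. Let $P^{-i}$ be its law when record $i$ is deleted, with $q$ and the law of $V$ unchanged. The squared Hellinger distance is
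$$\mathcal H(P,Q)=1-\int\sqrt{dP\,dQ}.$$
For $\epsilon\ge0$, let $\delta_i(\epsilon)$ be the smallest $\delta$ such that, for every event $B$,
$$P(B)\le e^\epsilon P^{-i}(B)+\delta,\qquad P^{-i}(B)\le e^\epsilon P(B)+\delta .$$
This is the per-instance form (Wang (2019)) of differential privacy (Dwork et al. (2006)).

The total variation distance $\mathrm{Adv}_i=\delta_i(0)$ is the *membership advantage*. It is the largest difference between the power and the size of a test of whether record $i$ is in the data set. The tester may know the loss, the record $z_i$, and all the other records.

## 3. Theoretical Results

Throughout, $C$ denotes a universal constant whose value may change.

**Assumption 1.** *The functions $f_0,\ldots,f_n:\mathbb R^d\to(-\infty,\infty]$ are convex and lower semicontinuous, and are all finite at some common point.*

**Assumption 2.** *We have $EV^3<\infty$. For some $\alpha>0$ and $c\ge\tau>0$, the law of $V$ is at least $\alpha$ times the uniform law on $[c-\tau,c+\tau]$.*

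Assumption 1 covers linear, logistic, probit and quantile regression, hinge losses, convex penalties, and constraints generated by the records. Our main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, for all $n,d,q,M$ and $m$,*
$$\sum_{i=1}^n\mathcal H(P,P^{-i})\le A\,dMm, \tag{3.1}$$
*where $A$ depends only on the law of $V$. One may take*

*(a) $A=3$, if $V$ is exponential;*

*(b) $A=C\alpha^{-1}(c/\tau)^2\{1+E(V/c)^3\}$, in general;*

*(c) $A=C\,EV^2/\mathrm{var}(V)$, if $V$ has a log-concave density. Assumption 2 then holds automatically.*

**Remark 1.** Part (c) covers all the continuous weight laws listed by Yao and Jin (2024). The constant in part (a) cannot be smaller than one: take $n=d$, $q=M=m=1$, $f_0=\|\beta\|^2/2$ and $f_i=-\beta_i$.

**Remark 2.** The proof studies the weights given the minimizer. The estimating equation imposes $d$ linear constraints on them, and its Jacobian is a log-concave polynomial of degree at most $d$ in the weights. Each of these contributes $O(d)$ to the total disclosure, however irregularly the gradients and Hessians vary with $\beta$.

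The next theorem gives the privacy guarantees, including the gain from subsampling. Mutual information, denoted by $I$, is measured in nats.

**Theorem 2.** *Under the conditions of Theorem 1,*
$$\frac1n\sum_{i=1}^n\mathrm{Adv}_i\le\frac{3\sqrt{A\,drMm}}{n}+\frac{3A\,dMm}{n}. \tag{3.2}$$
*Moreover, for $\epsilon>0$ and with $U=(U_{li})$,*
$$\sum_{i=1}^n\delta_i(\epsilon)\le\frac{2A\,dMm}{1-e^{-\epsilon}},\qquad I(U;R)\le18A\,dMm\log(e/q). \tag{3.3}$$

**Remark 3.** Yao and Jin (2024) use $rM\ge n$ for root-$n$ accuracy. At $rM=n$, with a fixed weight law, (3.2) is of order $\sqrt{dm/n}+dm/r$. Their supersymmetry analysis has $n=5\times10^6$, $r=10^4$, $M=50$ and $d=19$. With exponential weights and $m=1$, the bound is then below $0.005$ for every data set, although each record is drawn with probability about $0.095$.

**Remark 4.** If the records are exchangeable random variables, (3.2) bounds $E(\mathrm{Adv}_i)$ for every $i$. Also, (3.1) and (3.2) hold for unequal inclusion probabilities $q_i$, with $r=\sum_iq_i$, provided that deleting one record leaves the other probabilities unchanged.

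The objective function may also depend on earlier fits.

**Corollary 1.** *Suppose that $T$ fits, of dimensions $d_1,\ldots,d_T$, are made in sequence, each with a fresh subset and fresh weights. At each stage, $f$ and $f_0$ may depend measurably on the earlier minimizers. If Assumptions 1 and 2 hold at every stage, with the same weight law, then the list of minimizers satisfies $\sum_i\mathcal H(P,P^{-i})\le18A\sum_td_t$.*

## 4. Sharpness

Both terms in (3.2) are needed. The first is attained by weighted totals, and the second by least absolute deviation regression.

**Theorem 3.** *Let $m=1$.*

*(a) Let $V$ satisfy Assumption 2 and have no atoms. There is $c_V>0$, depending only on its law, such that for all $M$ and all $2\le d\le r\le n$, some problem satisfying Assumption 1 has*
$$\frac1n\sum_{i=1}^n\mathrm{Adv}_i\ge c_V\min\Big\{1,\ \frac{\sqrt{drM}}n+\frac{dM}n\Big\}.$$

*(b) Let $V$ have a log-concave density, let $q=M=1$, and let $n\ge d(EV)^2/\mathrm{var}(V)$. Some problem satisfying Assumption 1 has $\sum_i\mathcal H(P,P^{-i})\ge C^{-1}d\,EV^2/\mathrm{var}(V)$.*

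For a single fit, it is trivial that $\mathrm{Adv}_i\le q_+$, where $q_+=q\Pr(V>0)$. This trivial bound is attained, up to a factor of two, once continuity, convexity or averaging is removed.

**Proposition 1.** *Let $d=M=m=1$.*

*(a) If $V$ is discrete, some problem satisfying Assumption 1 has $\mathrm{Adv}_i=q_+$ for all $i$.*

*(b) For any $V$, some nonconvex problem has $\mathrm{Adv}_i\ge q_+/2$ for all $i$.*

*(c) For any $V$, some problem satisfying Assumption 1 has $\mathrm{Adv}_1=q_+$.*

Part (a) covers unweighted Bernoulli subsampling, as well as geometric, Poisson and negative binomial weights. With a fixed weight law satisfying Assumption 2, the average advantage of one fit is $O(q\sqrt{d/r})$ for $d\le r$.

## 5. Application to Inference on Reused Data

Now let $Z_1,\ldots,Z_n$ be independent with common law $\mathbb P$, and let $\mathbb P_n$ be their empirical law. After fitting, one often averages a function $\varphi(R,z)$ over the same records, for example a residual, a prediction error or a second estimating function. The usual justification requires a Donsker condition (van der Vaart (1998, Lemma 19.24)), sample splitting, discretization of the estimator at a known rate, or a stability assumption (Chen, Syrgkanis and Austern (2022)). Perturbation provides the required stability by itself.

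We use the conditional mutual information of Steinke and Zakynthinou (2020). Draw an array $\mathbf Z=(Z_{i0},Z_{i1})_{i\le n}$ from $\mathbb P^{2n}$ and independent fair bits $J_1,\ldots,J_n$. Compute $R$ from $(Z_{iJ_i})_{i\le n}$, and put $\mathrm{CMI}=I(J;R\mid\mathbf Z)$.

**Theorem 4.** *Suppose that Assumption 2 holds, and that Assumption 1 holds for every data set. Put $k=AdMm$ for Algorithm 1, or $k=18A\sum_td_t$ for the procedure of Corollary 1. Then $\mathrm{CMI}\le4k$. For every measurable $\varphi$ such that $\varphi_R=\varphi(R,\cdot)$ is almost surely square-integrable,*
$$E\left\{\frac{n(\mathbb P_n\varphi_R-\mathbb P\varphi_R)^2}{\mathbb P_n\varphi_R^2+\mathbb P\varphi_R^2}\right\}\le32k+3, \tag{5.1}$$
*where $0/0=0$.*

In particular, a single exponentially weighted convex fit has $\mathrm{CMI}\le12d$, whatever the sample size.

**Corollary 2.** *Under the conditions of Theorem 4, let $|\varphi|\le1$. The function $\varphi$, the problem and $k$ may depend on $n$. Then*
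$$\sqrt n\,|\mathbb P_n\varphi_R-\mathbb P\varphi_R|=O_p(1)\Big\{(k\,\mathbb P\varphi_R^2)^{1/2}+k/\sqrt n\Big\}.$$

For example, take $\varphi_R=\psi(\tilde\beta,\cdot)-\psi(\beta_0,\cdot)$, with $\psi$ bounded and measurable, $\beta_0$ fixed, and $k$ fixed. Consistency in $L_2(\mathbb P)$ alone then makes the empirical process remainder negligible.

## 6. Discussion

Under Assumption 2, the second layer of weights in perturbation subsampling limits the total disclosure of a convex fit to the order of its dimension. Discrete weights with the same mean and variance give no such limit. For a fixed atomless weight law and $m=1$, Theorems 2 and 3 determine the order of the worst-case average disclosure in terms of $r$ and $M$.

Several questions remain. We have not determined the best constant in Theorem 1(a), the sharp dependence on $m$, or the behavior of singular continuous weights. Inequality (5.1) is a moment bound, and we do not prove exponential tails. Finally, by Proposition 1(c), protection of every record requires a restriction on the data or a modification of the procedure.

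## Supplementary Material

### S1. Preliminaries and a reduction

The functional $\mathcal H$ is jointly convex, lower semicontinuous under weak convergence, and subadditive over products. It does not increase under measurable maps, and $\sqrt{\mathcal H}$ is a metric. Both the total variation distance and $|\sqrt{P(B)}-\sqrt{Q(B)}|$ are at most $\sqrt{2\mathcal H(P,Q)}$.

For densities $p,p'$ of $P,P'$ and $0<t<1$,
$$2\min(t,1-t)\,\mathcal H(P,P')\le1-\int p^{1-t}p'^{\,t}\le2\mathcal H(P,P'). \tag{S.1}$$
Indeed, the middle term is nonnegative and concave in $t$, and equals $\mathcal H(P,P')$ at $t=1/2$. Expanding $(\sqrt p-a\sqrt{p'})^2\ge0$ gives, for $a>1$,
$$(p-ap')_+\le\frac a{a-1}(\sqrt p-\sqrt{p'})^2. \tag{S.2}$$

We use three facts about log-concavity.

1. Marginals of log-concave functions, and affine images of log-concave probability measures, are log-concave (Prékopa (1973)).
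2. If a density on an affine subspace is a log-concave function times $\exp\{-\|y\|^2/(2\eta^2)\}$, its covariance is at most $\eta^2I$ (Brascamp and Lieb (1976)).
3. If $D>0$ has a log-concave survival function $\bar G$, then for positive integers $a,b$ (Barlow, Marshall and Proschan (1963)),
$$ED^{a+b}\le\binom{a+b}a ED^a\,ED^b. \tag{S.3}$$
This follows by integrating $\bar G(x+y)\le\bar G(x)\bar G(y)$ against $x^{a-1}y^{b-1}$.

Sections S2 and S3 prove (3.1) for $q=M=m=1$. For that purpose we may assume that all $f_j$ are finite and smooth, that $f_0$ is strongly convex, and that a term $\xi^T\beta$ is added to the objective function, with an independent $\xi\sim N(0,\eta^2I_d)$.

To justify this, make four successive approximations. Add $\lambda\|\beta\|^2/2$; replace each original $f_j$ by a Moreau envelope; convolve each envelope with a smooth, compactly supported probability density; and add $\xi^T\beta$. Then remove the approximations in reverse order. For each fixed $w$, the minimizer converges at every step:

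- Strong convexity gives convergence as the linear term and the convolution are removed.
- The envelopes increase to the original functions. The objective functions therefore epi-converge, and they are uniformly coercive (Rockafellar and Wets (1998, Ch. 7)).
- As $\lambda\downarrow0$, the minimizer tends to $\tilde\beta(w)$ in $\mathbb R^d\cup\{\infty\}$. Any finite limit point minimizes $F_w$, and the norm never exceeds that of a minimizer of $F_w$.

By lower semicontinuity, (3.1) passes to each limit. The Gaussian term is thus only a device of the proof.

In the reduced problem, write $g_j=\nabla f_j(\beta)$, $H_j=\nabla^2f_j(\beta)$ and $H(w)=H_0+\sum_jw_jH_j$. The map $\nabla F_w$ is a diffeomorphism of $\mathbb R^d$. Given $W=w$, the minimizer therefore has density
$$p(\beta\mid w)=\gamma\Big(g_0+\sum_jw_jg_j\Big)\det H(w), \tag{S.4}$$
where $\gamma$ is the density of $\xi$. For fixed $\beta$, this is log-concave in $w\ge0$.

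Formula (S.4) is the change of variables used for objective perturbation by Chaudhuri, Monteleoni and Sarwate (2011). Areces, Duchi and Sommers (2026) combine it with smoothing and determinant expansions for a different problem. What we need are bounds that do not depend on $\eta$ or on the functions.

### S2. Exponential weights

Let $V$ have mean one. Write each $H_j$ as a sum of positive semidefinite matrices of rank one. The Cauchy–Binet formula gives
$$\det H(w)=\sum_{\kappa}c_\kappa(\beta)w^\kappa,\qquad c_\kappa\ge0,$$
where $\kappa$ ranges over multi-indices with $\sum_j\kappa_j\le d$. Enlarge the output to $\omega=(\beta,\kappa)$, with conditional density $c_\kappa(\beta)w^\kappa\gamma(g_0+\sum_jw_jg_j)$. This can only increase $\mathcal H$.

Given $\omega$, the weights have density proportional to
$$w^\kappa\exp\Big\{-\sum_jw_j-\Phi(w)\Big\},\qquad\Phi(w)=\frac{\|g_0+\sum_jw_jg_j\|^2}{2\eta^2},$$
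on the positive orthant. Let $\phi_i$ be the conditional density of $W_i$, let $\mu_i$ be its mean, and let $\rho_i=\phi_i(0)$. The prior density at zero is one, so Bayes' formula shows that $\rho_i(\omega)$ is the likelihood ratio of $P^{-i}$ to $P$. Also, $E\mu_i=1$.

By Prékopa's theorem, $\phi_i(x)=x^{\kappa_i}e^{-x}\psi_i(x)$ with $\psi_i$ log-concave. Hence
$$-\psi_i'(x)/\psi_i(x)=E(\partial_i\Phi\mid W_i=x,\omega)$$
is nondecreasing in $x$, and
$$a_i:=\mathrm{cov}(W_i,\partial_i\Phi\mid\omega)\ge0 .$$
If $\kappa_i=0$, integration by parts gives
$$\rho_i\mu_i-1=\int_0^\infty(x-\mu_i)\phi_i'(x)\,dx=-a_i .$$
If $\kappa_i\ge1$, then $\rho_i=0$. In both cases, $0\le\rho_i\mu_i\le1$ and $1-\rho_i\mu_i\le a_i+\kappa_i$.

Put $Y=g_0+\sum_jW_jg_j$. Its conditional law is of the form in the Brascamp–Lieb inequality. Since $\partial_i\Phi=g_i^TY/\eta^2$,
$$\sum_ia_i=\eta^{-2}\,\mathrm{tr}\,\mathrm{cov}(Y\mid\omega)\le d .$$
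Thus, for every $\omega$,
$$\sum_{i=1}^n(1-\rho_i\mu_i)\le2d. \tag{S.5}$$
The products $\rho_i\mu_i$ are analogs of the cone volumes of a polytope about its centroid; compare Henk and Linke (2014).

By the arithmetic–geometric mean inequality,
$$2\sqrt{\rho_i}+\mu_i\ge3(\rho_i\mu_i)^{1/3}\ge3\rho_i\mu_i. \tag{S.6}$$
Taking expectations yields $1-E\sqrt{\rho_i}\le\frac32E(1-\rho_i\mu_i)$. Summing and using (S.5) proves (3.1) with $A=3$. ∎

### S3. General weights

Rescale so that $\tau=1$, and write $s\ge1$ for the resulting value of $c$. Let $b(x)=630x^4(1-x)^4$ on $[0,1]$, and $b=0$ elsewhere. Since $b\le5/2$, the law of $V$ is a mixture that gives probability $\alpha/5$ to the law of $s+X$, where $X$ has density $b$.

Let $\mathcal B$ be the set of records whose weights come from this component. In Steps 1–4 we condition on $\mathcal B$ and on the other weights, and absorb the other records in $f_0$. All indices then range over $\mathcal B$, and $W_j=s+X_j$. Put $D_j=X_j(1-X_j)$.

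Let $P_{i,v}$ be the law of the minimizer when $W_i$ is set to $v\ge0$. Its density is
$$p_{i,v}(\beta)=\int\pi_i(w,\beta)\big|_{w_i=v}\,dw_{-i},\qquad\pi_i(w,\beta)=p(\beta\mid w)\prod_{j\ne i}b(w_j-s).$$
By Prékopa's theorem, it is log-concave in $v$. We will show that
$$\sum_{i\in\mathcal B}\mathcal H(P_{i,0},P_{i,v})\le Cd\,(s^2+v^3/s). \tag{S.7}$$

**Step 1: directions that preserve the estimating equation.** Let $\sigma_j=E(D_j^4\mid\beta)^{1/4}\le1/4$. Given $\beta$, the density of $X_j$ is proportional to $\{x(1-x)\}^4\psi(x)$, where $\psi(x)\propto p_{j,s+x}(\beta)$ is a log-concave density on $[0,1]$. The function $x(1-x)$ is concave, so under $\psi$ it has a log-concave survival function. By (S.3) with $a=b=4$,
$$E(D_j^{-4}\mid\beta)\le70\,\sigma_j^{-4}. \tag{S.8}$$

Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $\sigma_jg_j^T$. Then $\sum_i\Pi_{ii}\le d$. Call $i$ *exposed* at $\beta$ if $\Pi_{ii}>1/2$. At most $2d$ indices are exposed. For every other $i$, define a vector $\zeta_i=(\zeta_{ij})_j$ by
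$$\zeta_{ij}=\frac{\sigma_j(I-\Pi)_{ij}}{\sigma_i(1-\Pi_{ii})}.$$
It depends only on $\beta$, and satisfies
$$\zeta_{ii}=1,\qquad\sum_j\zeta_{ij}g_j=0,\qquad\sigma_i^2\zeta_{ij}^2\le4\sigma_j^2(I-\Pi)_{ij}^2. \tag{S.9}$$

Let $H_*=H(s,\ldots,s)$, $B_j=H_*^{-1/2}H_jH_*^{-1/2}$ and $\theta_j=\mathrm{tr}B_j$. Since $s\ge1$, we have $\sum_jB_j\preceq I$ and $\sum_j\theta_j\le d$. For $i$ not exposed, put
$$K_i=\sum_j\theta_j\zeta_{ij}^2+4\sum_{j\ne i}\frac{\zeta_{ij}^2}{D_j^2},\qquad
\lambda_i=\sigma_i^2\Big(\sum_j\theta_j\zeta_{ij}^2+36\sum_{j\ne i}\frac{\zeta_{ij}^2}{\sigma_j^2}\Big).$$
For exposed $i$, put $K_i=\infty$ and $\lambda_i=0$. If $i$ is not exposed, (S.8) and the Cauchy–Schwarz inequality give
$$E(D_i^2K_i\mid\beta)\le\lambda_i,\qquad E(K_i\mid\beta)\le\lambda_i/\sigma_i^2. \tag{S.10}$$
Since $\sum_i(I-\Pi)_{ij}^2\le1$ and $\sum_j\Pi_{ij}^2=\Pi_{ii}$, (S.9) gives
$$\sum_i\lambda_i\le d/4+144d\le145d. \tag{S.11}$$

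**Step 2: a comparison inequality.** Fix $W_i=w_i$ and numbers $0\le v_-<w_i<v_+$. Put $u=v_+-v_-$ and $t=(w_i-v_-)/u$. We claim that
$$2\min(t,1-t)\,\mathcal H(P_{i,v_-},P_{i,v_+})\le E\{\min(1,4u^2K_i)\mid W_i=w_i\}. \tag{S.12}$$
This is a finite-difference relative of the variational bound for the Fisher information of a marginal in Artstein et al. (2004).

Fix $\beta$ at which $i$ is not exposed, and suppress it from $\pi_i$. Translation of $w_{-i}$ and Hölder's inequality give
$$p_{i,v_-}^{1-t}\,p_{i,v_+}^{t}\ge\int\pi_i(w-tu\zeta_i)^{1-t}\,\pi_i\{w+(1-t)u\zeta_i\}^t\,dw_{-i}. \tag{S.13}$$

Take $w$ with $\pi_i(w)>0$, and put $x_j=w_j-s$. By (S.9), the Gaussian factor in (S.4) is constant along $w+y\zeta_i$. Therefore
$$\pi_i(w+y\zeta_i)/\pi_i(w)=\prod_k(1+ya_k)$$
as long as all the factors are positive. The numbers $a_k$ consist of the eigenvalues of
$$H(w)^{-1/2}\Big(\sum_j\zeta_{ij}H_j\Big)H(w)^{-1/2},$$
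together with four copies each of $\zeta_{ij}/x_j$ and $-\zeta_{ij}/(1-x_j)$ for $j\ne i$.

Because $H(w)\succeq H_*$ and $\mathrm{tr}(B_jB_l)\ge0$, the squared eigenvalues sum to at most
$$\sum_{j,l}\zeta_{ij}\zeta_{il}\,\mathrm{tr}(B_jB_l)\le\sum_j\zeta_{ij}^2\,\mathrm{tr}\Big(B_j\sum_lB_l\Big)\le\sum_j\theta_j\zeta_{ij}^2 .$$
Hence $\sum_ka_k^2\le K_i$.

Suppose that $u^2K_i\le1/4$. Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to each factor. The linear terms cancel, and the integrand in (S.13) is at least $\pi_i(w)\exp\{-t(1-t)u^2K_i\}$. In all cases, it is therefore at least $\pi_i(w)\{1-\min(1,4u^2K_i)\}$. The resulting lower bound on the left side of (S.13) is zero when $i$ is exposed, so it holds then too. Integrating over $\beta$ and using (S.1) proves (S.12).

**Step 3: few of the scales $\sigma_i$ are small.** On $\{X_i\le1/2\}$, apply (S.12) with $v_-=s$ and $v_+=s+2X_i$. Here $t=1/2$ and $u\le4D_i$. By (S.10) and (S.11),
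$$\sum_iE\big\{\mathcal H(P_{i,s},P_{i,s+2X_i})1_{X_i\le1/2}\big\}\le2d+64\cdot145d .$$
Put $h_i=E\,\mathcal H(P_{i,s},P_{i,s+X_i})$. Since $b(x/2)/2\ge b(x)/32$, we obtain $\sum_ih_i\le Cd$. Note that $h_i$ is the squared Hellinger distance between the joint law of $(X_i,\tilde\beta)$ and the product of $b$ and $P_{i,s}$.

Choose a universal $\sigma_*>0$ with $\Pr(D_i\le2\sigma_*)\le1/16$. Let $y_i$ and $y_i'$ be the probabilities of $\{\sigma_i(\beta)<\sigma_*\}$ under the actual law and under $P_{i,s}$, respectively.

Consider the event $\{\sigma_i<\sigma_*,\ D_i\le2\sigma_*\}$. By Markov's inequality given $\beta$, it has probability at least $15y_i/16$ under the joint law. Under the product law, it has probability at most $y_i'/16$. Hence
$$\tfrac34\sqrt{y_i}\le\tfrac14\sqrt{y_i'}+\sqrt{2h_i},\qquad\sqrt{y_i'}\le\sqrt{y_i}+\sqrt{2h_i}.$$
It follows that $y_i\le13h_i$, and so $\sum_iy_i\le Cd$.

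**Step 4: deleting a record.** Let $v\ge4s$, and apply (S.12) with $v_-=0$ and $v_+=v$. Then $s/v\le t\le1/2$. Separating the exposed indices and those with $\sigma_i<\sigma_*$ gives
$$\frac{2s}v\sum_i\mathcal H(P_{i,0},P_{i,v})\le2d+\sum_iy_i+4v^2\sigma_*^{-2}E\sum_i\lambda_i\le Cdv^2 .$$
For $0<v<4s$, log-concavity gives $p_{i,v}\ge p_{i,0}^{1-t}p_{i,4s}^t$, now with $t=v/(4s)$. By (S.1),
$$\mathcal H(P_{i,0},P_{i,v})\le1-\int p_{i,0}^{1-t/2}p_{i,4s}^{t/2}\le2\mathcal H(P_{i,0},P_{i,4s}).$$
These two bounds prove (S.7).

**Step 5: removing the conditioning.** For every record $i$, in $\mathcal B$ or not, define $P_{i,v}$ by fixing $W_i=v$ and conditioning only on the information about the other records. This information is independent of $\{i\in\mathcal B\}$. Taking expectations in (S.7) gives
$$\frac\alpha5\sum_{i=1}^nE\,\mathcal H(P_{i,0},P_{i,v})\le Cd\,(s^2+v^3/s).$$
Integrate $v$ against the law of $V$ and use joint convexity. This proves (3.1) with the constant in part (b).

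For part (c), let $\varsigma$ be the standard deviation of $V$. A log-concave density is at most $1/\varsigma$ (Lovász and Vempala (2007, Lemma 5.5)). The points within $2\varsigma$ of $EV$ at which the density is at least $1/(8\varsigma)$ form an interval. By Chebyshev's inequality, this interval has probability at least $1/4$, and hence length at least $\varsigma/4$.

Thus we may take $\tau=\varsigma/8$ and $\alpha=1/32$, with $c\ge\tau$ and $|c-EV|\le2\varsigma$. It follows that $c^2\le5EV^2$ and $EV\le17c$. Finally, $EV^3\le6(EV)^3$ by (S.3). Substitution in part (b) proves part (c). ∎

### S4. Proofs of Theorems 1 and 2

We allow unequal inclusion probabilities $q_i$, as in Remark 4. Let $Q_S$ be the law of the $m$ fits on a fixed subset $S$. Sections S2 and S3, applied to $S$, give
$$\sum_{i\in S}\mathcal H(Q_S,Q_{S\setminus i})\le Adm .$$
For the random subset $S$, put $e_i=E\,\mathcal H(Q_{S\cup i},Q_{S\setminus i})$. The quantity inside this expectation is independent of $\{i\in S\}$. As in the sampling lemma of Gärtner and Welzl (2001), we obtain
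$$\sum_iq_ie_i\le Adm. \tag{S.14}$$

Let $P_+$ and $P_-$ be the laws of the output from one subset, given that record $i$ is selected or not selected. Write $p_+$ and $p_-$ for their densities. Then
$$P=\{(1-q_i)P_-+q_iP_+\}^{\otimes M},\qquad P^{-i}=P_-^{\otimes M},\qquad\mathcal H(P_+,P_-)\le e_i .$$
Convexity and subadditivity give $\mathcal H(P,P^{-i})\le Mq_ie_i$. With (S.14), this proves Theorem 1. The first inequality in (3.3) follows from (S.2) with $a=e^\epsilon$.

For (3.2), put
$$\Delta=\int(p_+-4p_-)_+,\qquad p_*=\min(p_+,4p_-)+\Delta p_- .$$
Then $p_*$ is a density within total variation distance $\Delta$ of $p_+$, and $\Delta\le3e_i$ by (S.2). With $L=p_+/p_-$,
$$\chi^2(p_*\|p_-)\le\int\{\min(L,4)-1\}^2p_-\le9\int(\sqrt L-1)^2p_-\le18e_i .$$
Replacing $p_+$ by $p_*$ changes $P$ by at most $3Mq_ie_i$ in total variation. The resulting law has Kullback–Leibler divergence at most $18Mq_i^2e_i$ from $P^{-i}$. Pinsker's inequality gives
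$$\mathrm{Adv}_i\le3q_i\sqrt{Me_i}+3Mq_ie_i .$$
Now (3.2) follows from (S.14) and $\sum_iq_i\sqrt{e_i}\le(r\sum_iq_ie_i)^{1/2}$.

For the information bound, take $q_i=q$. The $M$ rounds are independent, so we may take $M=1$. Independence of the $U_i$ and the chain rule give
$$I(U;R)\le\sum_iI(U_i;R\mid U_{-i}).$$
Given $U_{-i}$, let $p_\pm$ now denote the two conditional densities, and put $p=qp_++(1-q)p_-$. The conditional information is the integral of
$$qp_+\log(p_+/p)+(1-q)p_-\log(p_-/p).$$
Where $L\le4$, this is at most $qp_-(L\log L-L+1)\le9q(\sqrt{p_+}-\sqrt{p_-})^2$. Elsewhere it is at most $qp_+\log(1/q)\le4q\log(1/q)(\sqrt{p_+}-\sqrt{p_-})^2$. Hence $I(U_i;R\mid U_{-i})\le18q\log(e/q)e_i$, and (S.14) completes the proof. ∎

### S5. Proof of Corollary 1

Fix $i$. Given the earlier outputs, let $x_t^2$ be the likelihood ratio of the stage-$t$ output without and with record $i$. Let $h_t$ be the corresponding squared Hellinger distance. Writing $E_t$ for conditional expectation under $P$, we have $E_tx_t=1-h_t$ and $E_t(x_t-1)^2\le2h_t$. Put
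$$y_t=\min(x_t,3/2),\qquad\mu_t=\frac{3-2y_t}{1+4h_t}.$$
Since $(x-3/2)_+\le(x-1)^2/2$, we have $E_t\mu_t\le1$. Since $y^2(3-2y)=1-(1-y)^2(1+2y)$, we also have $0\le y_t^2\mu_t\le1$ and $E_t(1-y_t^2\mu_t)\le12h_t$.

Apply (S.6) to $\prod_ty_t^2$ and $\prod_t\mu_t$. The latter has mean at most one, so
$$\mathcal H(P,P^{-i})\le1-E\prod_ty_t\le\frac32E\sum_t(1-y_t^2\mu_t)\le18E\sum_th_t .$$
All expectations are under the same law $P$. Sum over $i$, and apply Theorem 1 at each stage, given the earlier outputs. ∎

### S6. Proofs of Theorem 3 and Proposition 1

**Weighted totals.** Normalize $EV=1$, and put $\nu=EV^2$ and $\mu=Mq$. Divide the records into $d$ groups of size at most $k=\lceil n/d\rceil\le2n/d$. Take $f_0=\|\beta\|^2/2$, and $f_i=-\beta_j$ for $i$ in group $j$. Then $\tilde\beta_j$ is the total weight of group $j$.

Sum the coordinate belonging to record $i$ over the $M$ fits. Write the result as $T$ without the record and $T+\Delta$ with it. Here $\Delta\ge0$ is independent of $T$, with $E\Delta=\mu$ and $E\Delta^2\le\mu\nu+\mu^2$. Also $\mathrm{var}(T)\le\sigma^2:=kM\,\mathrm{var}(UV)$.

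Use the test function that increases linearly from zero to one on $[ET-2\sigma,ET+3\sigma]$ and is constant on either side. Chebyshev's inequality and the Cauchy–Schwarz inequality give
$$\mathrm{Adv}_i\ge\frac3{20}E\frac{\min(\Delta,\sigma)}\sigma\ge\frac3{20}E\frac\Delta{\sigma+\Delta}\ge\frac3{20}\,\frac\mu{\sigma+\nu+\mu}. \tag{S.15}$$

In part (a), $k\mu\ge1$, so $\sigma+\nu\le2\nu\sqrt{k\mu}$. Therefore $\mathrm{Adv}_i\ge c_V\min(1,\sqrt{drM}/n)$.

In part (b), $\mu=1$, $\nu\le2$ and $\sigma\ge1$. Therefore
$$\mathcal H(P,P^{-i})\ge\tfrac12\mathrm{Adv}_i^2\ge\{Ck\,\mathrm{var}(V)\}^{-1}.$$
Summing over $i$ proves part (b).

**Least absolute deviations.** Divide the records as evenly as possible into $\lfloor d/2\rfloor$ groups, and give each group its own two coordinates. Each group has a size $k$ between $n/d$ and $4n/d$. Within a group, take equally spaced unit vectors $x_1,\ldots,x_k\in\mathbb R^2$ and losses $f_i(\beta)=|1-x_i^T\beta|$. Take $f_0=0$. The lines $x_i^T\beta=1$ are tangent to the unit circle.

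Suppose that some record of the group is selected. Because $V$ has no atoms, the objective function almost surely has nonzero gradient on every open cell cut out by the selected lines. Unless these lines are all parallel, it also has nonzero slope along every edge. The fit is therefore the intersection of two selected lines or, in the parallel case, the point of tangency of a selected line. If nothing is selected, the fit is zero.

No point lies on three tangents, and a point of tangency lies on only one. Thus the fit almost surely avoids every unselected line. The group has a selected record with probability at least $1/2$, since $kq\ge1$. By rotational symmetry, the fit lies on line $i$ with probability at least $1/(2k)$. It follows that
$$\mathrm{Adv}_i\ge1-\Big(1-\frac d{8n}\Big)^M\ge\frac12\min\Big(1,\frac{dM}{8n}\Big).$$
Taking the better of the two constructions proves Theorem 3(a). ∎

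**Proof of Proposition 1.** For part (a), choose real numbers $x_i$ that are linearly independent over the countable field generated by the atoms of $V$. With $f_0=\beta^2/2$ and $f_i=-x_i\beta$, the minimizer $\sum_iW_ix_i$ determines every weight.

For part (b), choose $t>0$ with $\Pr(V>t)\ge\Pr(V>0)/2$. List the subsets of the records as $S_1,\ldots,S_{2^n}$. Put $f_0(j)=t|S_j|$ and $f_i(j)=-1\{i\in S_j\}$, interpolate linearly, and restrict $\beta$ to $[1,2^n]$. The least minimizer is an integer. Its subset contains every record with $W_i>t$ and none with $W_i=0$.

For part (c), take $f_0=\beta^2/2$, $f_1=-\beta$, and $f_i=0$ for $i>1$. ∎

### S7. Proofs of Theorem 4 and Corollary 2

If a fair bit selects one of two laws, its mutual information with the outcome is at most their squared Hellinger distance. To see this, write the two densities as $(1\pm x)p$, and compare power series in
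$$\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}\le1-\sqrt{1-x^2}.$$

Fix $\mathbf Z$. Let $P_J$ be the law of $R$ given $J$, and let $J^i$ be $J$ with bit $i$ reversed. The two data sets coincide after record $i$ is deleted. The chain rule and the triangle inequality give
$$I(J;R)\le\sum_iE\,\mathcal H(P_J,P_{J^i})\le4E\sum_i\mathcal H(P_J,P_J^{-i})\le4k .$$

The rest follows the symmetrization method of Steinke and Zakynthinou (2020). Put
$$a_i=\varphi_R(Z_{i0})-\varphi_R(Z_{i1}),\qquad G=\frac{\{\sum_i(-1)^{J_i}a_i\}^2}{\sum_ia_i^2}.$$
If $J$ were independent of $(R,\mathbf Z)$, the sub-Gaussian bound for Rademacher sums would give $Ee^{G/4}\le\sqrt2$. The Donsker–Varadhan inequality therefore gives $EG\le16k+2\log2$.

Let $\mathbb P_n'$ be the empirical law of the unused observations. Then
$$G\ge\frac{n(\mathbb P_n\varphi_R-\mathbb P_n'\varphi_R)^2}{2(\mathbb P_n\varphi_R^2+\mathbb P_n'\varphi_R^2)}.$$
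The unused observations are independent of the data and $R$, and $(x,y)\mapsto x^2/y$ is convex. Jensen's inequality allows us to replace $\mathbb P_n'$ by $\mathbb P$, which proves (5.1).

For Corollary 2, apply (5.1) to $\varphi^2$ and use $\varphi^4\le\varphi^2$. This gives $\mathbb P_n\varphi_R^2\le3\mathbb P\varphi_R^2+O_p(k/n)$. Substituting this bound in (5.1) for $\varphi$ completes the proof. ∎
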